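# How the Smoothing Function Determines the Number of Gradient Evaluations in High-Dimensional Nonconvex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set smoothing functions for a maximum of $q$ functions are designed to save evaluations of component gradients. In this paper, the best possible worst-case saving is determined up to logarithmic factors. The components are nonconvex with $L$-Lipschitz gradients, the dimension is unrestricted, and methods may be randomized. Function values are free, provided that their number does not depend on the dimension. The task is to bring the gradient of the smoothed objective below $\epsilon$. Let $\Delta$ be the initial gap and $t\le\Delta$ the smoothing error. Put $\tau=Lt/\epsilon^2$, and let $T=L\Delta/\epsilon^2$ exceed an absolute constant. For the squared plus function of Zhou and Yang, about $q+AT$ gradients are necessary and sufficient, where $A$ is $q^{3/4}\tau^{-1/8}$ truncated to $[q^{1/2},q^{2/3}]$. No convex symmetric smoothing with error $t$ does better than $A=q^{2/3}\tau^{-1/6}$, truncated in the same way. Replacing the square by the power $1+\ln q$ attains this bound. The largest gain is a factor $q^{1/8}$. The lower bounds also hold for methods that use Hessians.

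## 1. Introduction

We study the unconstrained minimax problem

$$\min_{x\in R^n}\Big\{F(x)=\max_{1\le j\le q}f_j(x)\Big\},\tag{1}$$

where $q\ge3$ and the components of $f=(f_1,\dots,f_q)$ are smooth but need not be convex.

Smoothing methods replace $F$ by a differentiable approximation $\Phi$. In [1], the aggregate function was used. Scaled so that its error is $t$, it reads

$$\Phi_{t,\infty}(x)=\frac{t}{\ln q}\ln\sum_j\exp\Big(\frac{f_j(x)\ln q}{t}\Big).\tag{2}$$

Its gradient involves all $q$ component gradients, and several active set strategies have been designed to avoid this expense ([2–4]). In [5], Zhou and Yang proposed

$$F_t^c(x,\alpha)=c\alpha+\frac t2\sum_j\Big(1+\frac{f_j(x)-c\alpha}{t}\Big)_+^2,\tag{3}$$

which, for well-chosen $\alpha$, involves only the nearly maximal components. They proved convergence of a Newton-type method and observed substantial savings in gradient evaluations. We ask how large such savings can be in the worst case, and whether another smoothing function allows larger ones.

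After minimization over $\alpha$, function (3) is the case $r=2$ of

$$\Phi_{t,r}(x)=\min_\alpha\Big\{\alpha+\frac tr\sum_j\Big(1+\frac{f_j(x)-\alpha}{t}\Big)_+^r\Big\}.\tag{4}$$

The weights in $\nabla\Phi_{t,r}$ are known in machine learning as sparsemax and entmax weights ([6]). For every $r\ge 2$, they vanish unless $f_j(x)>F(x)-t$. A smoothing method finishes its work on $\Phi$ when it reaches a point with

$$\|\nabla\Phi(x)\|\le\epsilon.\tag{5}$$

We count the component gradients needed to reach such a point.

Several related counts are known. Write $T=L\Delta/\epsilon^2$. For the average of $q$ nonconvex functions, variance reduction gave $O(q+q^{2/3}T)$ gradients in [7] and $O(q+q^{1/2}T)$ in [8]. In [9], the latter bound was proved optimal for individually smooth components. For the maximum, the prox-linear method reaches near-stationarity with $O(T)$ full Jacobians ([10]). In [11, 12], upper and lower bounds were proved for convex components, with values and gradients charged together in the lower bounds. In [13], a lower bound on values was proved for convex components with subgradients free. In [14], the complexity of weakly convex optimization was determined for an oracle returning the whole subdifferential. To our knowledge, the dependence of the optimal number of component gradients on the smoothing function has not been determined.

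In this paper, we determine this dependence for high-dimensional problems with free function values. For $0\le\gamma\le1$, let

$$\tau=\frac{Lt}{\epsilon^2},\qquad A_\gamma=\operatorname{median}\Big\{q^{1/2},\ \Big(\frac{q^{4+2\gamma}}{\tau}\Big)^{1/(6+2\gamma)},\ q^{2/3}\Big\}.\tag{6}$$

Suppose that $t\le\Delta$ and that $T$ exceeds an absolute constant. We prove the following results (Theorem 3).

- Every convex symmetric smoothing with error $t$ requires $\Omega(q+A_0T)$ gradients.
- Up to logarithmic factors, function (4) with $2\le r\le1+\ln q$ has complexity $q+A_{1/(r-1)}T$. Function (3) therefore has complexity $q+A_1T$. The power $r=1+\ln q$ and function (2) attain the optimal $q+A_0T$.
- For every regular smoothing (Definition 1), one scalar equation gives the complexity up to logarithmic factors.

We now state the assumptions, the definitions, and a concentration inequality. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\Sigma$ is the probability simplex in $R^q$.

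*Assumption 1:* the functions $f_j$ are infinitely differentiable, with $\|\nabla^2f_j\|\le L$ and $\|\nabla f_j\|\le G$.

*Assumption 2:* the level sets of $F$ are bounded, and $F(0)-\inf F\le\Delta$.

**Definition 1.** A *symmetric smoothing with error $t$* is a convex, differentiable, permutation invariant function $h:R^q\to R$ such that $h(y)-\max_jy_j$ stays in an interval of length $t$. We put $\Phi=h\circ f$. By convex duality, the conjugate $\omega=h^*$ is finite exactly on $\Sigma$, is permutation invariant, and varies by at most $t$ on $\Sigma$. As in [15],

$$\Phi(x)=\max_{\lambda\in\Sigma}\{\langle\lambda,f(x)\rangle-\omega(\lambda)\},\qquad\nabla\Phi(x)=\sum_j\lambda_j(x)\nabla f_j(x),\tag{7}$$

where $\lambda(x)$ is the unique maximizer. For $a\ge1/q$, let

$$W(a)=\sup\{\omega(\lambda)\mid\lambda\in\Sigma,\ \|\lambda\|_\infty\le a\}-\inf_\Sigma\omega.\tag{8}$$

The smoothing is *regular* if $\omega(\lambda)=\text{const}+\sum_j\omega_0(\lambda_j)$, where $\omega_0\in C[0,1]\cap C^2(0,1)$, $\omega_0(0)=0$, $\omega_0''\ge\nu$ for some $\nu>0$, and $\kappa(s)=s\omega_0''(s)$ is nondecreasing.

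Functions (4), with $r\ge2$ and $\gamma=1/(r-1)$, and function (2) are regular with error $t$. Conjugation gives, respectively,

$$\omega_0(s)=\frac{ts^{1+\gamma}}{1+\gamma},\quad\kappa(s)=t\gamma s^\gamma;\qquad\quad\omega_0(s)=\frac{ts\ln s}{\ln q},\quad\kappa(s)=\frac t{\ln q}.\tag{9}$$

**Definition 2.** A *value query* returns the whole vector $f(x)$. A *derivative query* returns the derivatives of all orders of one component $f_j$ at one point. A method chooses its queries and its output by arbitrary measurable randomized rules.

The *complexity* $\mathcal N(h)$ is the least integer with the following property. For every $G$ there is an $M$ such that, in every dimension $n$, some method reaches (5) with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2, using at most $M$ queries, of which at most $\mathcal N(h)$ are derivative queries.

The bound $M$ only prevents a method from recovering whole gradients by finite differences.

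**Lemma 1** (see [16]). *Let $X_1,\dots,X_b$ be independent positive semidefinite $d\times d$ matrices with $EX_i=I$ and $\|X_i\|\le R$. Then $\sum_iX_i\succeq(b/2)I$ with probability at least $1-d\exp(-b/(8R))$.*

## 2. A Minimax Problem with Rotating Active Sets

In this section, we construct the hard problem. Its components are placed on a circle, and a clock variable $s$ selects an arc of nearly maximal ones. The clock advances along a chain $v$, which is interrupted by gates. To open a gate, a constant fraction of a block of $m$ coordinates must be moved. Each component gradient shows only a bounded number of these coordinates. By the time the clock returns to a component, that component acts on new blocks.

The chain is a variant of the one in [17]. An averaged progress measure similar to $a_k$ below appears in [14]. Spreading each stage over many components is also the idea behind the finite-sum bound in [9].

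Fix three infinitely differentiable functions on $R$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\phi$ is odd, $0\le\phi'\le1$, $\phi'=1$ on $[-3,3]$, and $\phi'=0$ outside $[-4,4]$. Thus $|\phi(u)|\le\min\{|u|,4\}$.
- $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''(u)=\psi(|u|-1)$. Thus $\vartheta$ is even and convex, vanishes on $[-3/2,3/2]$, and satisfies $|u|-2\le|\vartheta'(u)|\le|u|$.

The function $\chi(u)=\psi(u+1)-\psi(u)$ is nonnegative, vanishes outside $(-1/2,1)$, and satisfies $\sum_{l\in\mathbb Z}\chi(u-l)=1$.

Let $\tau>0$, and let $K,w,B,m$ be positive integers such that

$$m=K^2w^2\qquad\text{or}\qquad K=w=B=1.\tag{10}$$

Put $D=Kw$, $N=Bw$, and $Y=4m^2(\tau+1)$. In both cases, $w$ divides $m$ and $D^2\le m$.

The variables are $s\in R$, a vector $y=(y_i)_{i\in\mathbb Z_m}$ in the Euclidean space $\{\sum_iy_i=0\}$, and $\xi=(v,z)\in R^{n_0}$, where $n_0=N+Bm$. Here $v=(v_1,\dots,v_N)$, and $z$ consists of the blocks $(z_{k,i})_{i\in\mathbb Z_m}$, $1\le k\le B$. We write $\zeta_{k,i}=\sqrt m\,z_{k,i}$. By convention, $v_l=2$ for $l\le0$ and $v_l=0$ for $l>N$. Define

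$$a_k=\frac2m\sum_i\psi(\zeta_{k,i}),\qquad b_l=\psi(v_{l-1})\psi(a_{l/w})+\psi(v_{l+1}),\tag{11}$$

where $a_{l/w}$ means $1$ if $w$ does not divide $l$. Let

$$H(s,v)=\int_0^s\Big(1-2\sum_{l\in\mathbb Z}\psi\big(v_l-\tfrac12\big)\chi(u-l)\Big)du,\tag{12}$$

$$g_*=H+\sum_{l=1}^N\Big(\vartheta(v_l)-b_l\big(4+\phi(v_l)\big)\Big)+\frac1m\sum_{k,i}\vartheta(\zeta_{k,i}).\tag{13}$$

Apart from the $\vartheta$ terms, every term of $g_*$ is nonincreasing in every coordinate of $\xi$.

The components are indexed by $j\in\mathbb Z_{mK}$. Component $j$ has *column* $i(j)=j\bmod m$ and *phase* $u_j=jw/m$, taken modulo $D$. Within a column, the phases are spaced $w$ apart. Let $|u|_D$ be the distance from $u$ to $D\mathbb Z$. The function $S(u)=(D^2/160)\cos(2\pi u/D)$ satisfies

$$|S''|\le\frac14,\qquad\frac{|u|_D^2}{20}\le S(0)-S(u)\le\frac{|u|_D^2}{8}.\tag{14}$$

We say that $j$ *serves* block $k$ if $|kw-u_j|_D\le3w$. With $\beta=1/(256\cdot63\,\|\phi''\|_\infty)<1/(256\cdot 63)$, define

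$$d_j=\beta m\sum_{k\text{ served by }j}\phi'\Big(\frac{s-kw}{\sqrt m}\Big)\phi\Big(\frac{z_{k,i(j)}}{\sqrt m}\Big),\tag{15}$$

$$g_j=g_*+S(s-u_j)+Yy_{i(j)}-d_j.\tag{16}$$

Let $\mathcal K_j(s)$ be the set of blocks $k$ served by $j$ with $|s-kw|\le4\sqrt m$. Only these blocks contribute to (15) near $s$. If $m=K^2w^2$, they lie among $8K+1$ consecutive integers and in at most seven residue classes modulo $K$. Hence $|\mathcal K_j(s)|\le63$ in both cases of (10), and

$$|d_j|\le\frac m{64},\qquad\max\{|d_j|,|\partial_sd_j|\}\le\frac1{256}\max_k|\zeta_{k,i(j)}|.\tag{17}$$

**Lemma 2.** *With $R_0=Cmn_0$, the following statements hold.*

*(i) $\|\nabla^2g_j\|\le C$.*

*(ii) $\langle\nabla_\xi g_j,\xi\rangle\ge-R_0$, $\ \|\nabla_\xi g_j\|\le\|\xi\|+R_0$, and $|\partial_sg_j|\le R_0$.*

*(iii) $\max_jg_j-|s|-Y\max_iy_i$ is bounded below.*

*(iv) There is a $y^0$ with $\max_jg_j(0,y^0,0)-\inf\max_jg_j\le CN$.*

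*Proof.* (i) The function $a_k$ has $m$ partial derivatives of size $O(m^{-1/2})$ and a bounded diagonal Hessian. So each summand of the first sum in (13) has a bounded Hessian, and each variable occurs in at most three of these summands. The second sum has a bounded diagonal Hessian. The Hessian of $H$ has bounded entries, of which at most four off the diagonal are nonzero. Each of the at most 63 relevant terms of (15) is a translate of $m\,\Xi(\cdot/\sqrt m)$ for a fixed function $\Xi$ with bounded Hessian. Together with (14), this gives (i).

(ii) The $\vartheta$ terms have a gradient of norm at most $\|\xi\|$, whose inner product with $\xi$ is nonnegative. For the remaining terms, the derivative in a coordinate of $\xi$ is $O(\sqrt m)$, and it vanishes when that coordinate exceeds $4\sqrt m$ in absolute value. Also, $\partial_sg_j=O(\sqrt m)$.

(iii) The integrand in (12) lies in $[-1,1]$. It equals $-1$ for $u\le1/2$ and $1$ for $u\ge N+1$. Hence $H\ge|s|-2(N+1)$. Except for $Yy_{i(j)}$, all other terms of $g_j$ are bounded below.

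(iv) Let $S_i(s)=\max_{i(j)=i}S(s-u_j)$ and $\bar S=m^{-1}\sum_iS_i$. The function $\bar S$ is $D$-Lipschitz and has period $w/m$, so it varies by at most $Dw/m\le1$. Choose $Yy_i^0=\bar S(0)-S_i(0)$. Then $\max_jg_j(0,y^0,0)\le\bar S(0)$.

At an arbitrary point, take from each column a component attaining $S_i(s)$, and average. By (17),

$$\max_jg_j\ge\bar S(s)-2(N+1)-16N+\frac1m\sum_{k,i}\big(\vartheta(\zeta_{k,i})-|\zeta_{k,i}|\big)\ge\bar S(0)-CN.\qquad\square$$

The slopes $S'(s-u_j)$ of the nearly maximal components can be of order $w$, while the force that drives the clock is only $1$. The next lemma shows that symmetry of the smoothing makes these slopes cancel. Let $\epsilon_0=\beta/10$.

**Lemma 3.** *Fix a point $(s,y,\xi)$ and a probability vector $\lambda$ on $\mathbb Z_{mK}$. Put*

$$\Lambda_i=\sum_{i(j)=i}\lambda_j,\qquad E_i=\sum_{i(j)=i}\lambda_j\Big(\max_{i(j')=i}g_{j'}-g_j\Big).$$

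*Suppose that $\|\sum_j\lambda_j\nabla g_j\|\le\epsilon_0$ and that*

*(a) $\sum_j\lambda_jg_{\sigma(j)}\le\sum_j\lambda_jg_j$ for every permutation $\sigma$;*

*(b) $\max_jg_j-\sum_j\lambda_jg_j\le2\tau$;*

*(c) if $K\ge2$ and all $\Lambda_i\le2/m$, then $\sum_iE_i\le w^2/128$.*

*Then $v_N>3/2$.*

*Proof.* Suppose that $v_N\le3/2$, and let $l^*$ be the first index with $v_{l^*}\le3/2$.

*Step 1: the chain stops at a gate.* We have $\partial_{v_l}g_j\le\vartheta'(v_l)-b_l\phi'(v_l)$ for all $j$. If $b_l\ge1$ and $v_l\le3/2$, this is at most $-1$: use $\phi'(v_l)=1$ when $v_l\ge-3$, and $\vartheta'(v_l)\le-1$ otherwise. Therefore $b_l\ge1$ implies $v_l>3/2$.

In particular, $v_{l+1}\ge1$ implies $v_l>3/2$. By backward induction, $v_l<1$ for all $l>l^*$. Moreover, $b_{l^*}<1$ and $\psi(v_{l^*-1})=1$, so $l^*=k^*w$ for a block $k^*$ with $a_{k^*}<1$. Hence more than $m/2$ columns satisfy $\zeta_{k^*,i}<1$.

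*Step 2: the columns are balanced.* The $y$-part of $\sum_j\lambda_j\nabla g_j$ is $Y(\Lambda_i-1/m)_i$. Since its norm is at most $\epsilon_0$,

$$\frac1{2m}\le\Lambda_i\le\frac3{2m}.$$

By (b), each column then contains a component within $4m\tau$ of the maximum. By (17), the quantities $S(s-u_j)-d_j$ differ by at most $m$. Thus $Y|y_i-y_{i'}|\le m(4\tau+1)$ for all $i,i'$, and so $\|y\|\le1$.

Let $\Lambda_{k,i}$ be the total weight of the components in column $i$ that serve block $k$. For some numbers $c_k\ge0$,

$$r_{k,i}:=\sqrt m\sum_j\lambda_j\partial_{z_{k,i}}g_j=\vartheta'(\zeta_{k,i})-c_k\psi'(\zeta_{k,i})-\beta m\Lambda_{k,i}\,\phi'\Big(\frac{s-kw}{\sqrt m}\Big)\phi'\Big(\frac{\zeta_{k,i}}m\Big).\tag{18}$$

The numbers $r_i=\max_k|r_{k,i}|$ satisfy $m^{-1}\sum_ir_i^2\le\epsilon_0^2$. If $|\zeta_{k,i}|>1$, then $\psi'(\zeta_{k,i})=0$, and (18) gives $|\zeta_{k,i}|\le2+|\vartheta'(\zeta_{k,i})|\le3+r_i$. By (17),

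$$\max\{|d_j|,|\partial_sd_j|\}\le\frac{3+r_{i(j)}}{256}.\tag{19}$$

*Step 3: the clock is at the gate.* Apply (a) to the shifts $j\mapsto j\pm m/w$. They move every phase by $\pm1$ and permute the columns. By (14),

$$S(s-u_j\mp1)-S(s-u_j)\ge\mp S'(s-u_j)-\tfrac18.$$

The $y$-terms contribute

$$Y\sum_i\Big(\Lambda_i-\frac1m\Big)(y_{i\pm m/w}-y_i)\ge-2\epsilon_0.$$

By (19) and $\Lambda_i\le3/(2m)$, each of the sums $\sum_j\lambda_j|d_j|$, $\sum_j\lambda_j|d_{j\pm m/w}|$, and $\sum_j\lambda_j|\partial_sd_j|$ is at most $6/256$. The two shifts therefore give

$$\Big|\sum_j\lambda_jS'(s-u_j)\Big|\le\frac18+2\epsilon_0+\frac{12}{256}.$$

Since $|\sum_j\lambda_j\partial_sg_j|\le\epsilon_0$, we obtain $|\partial_sH|\le1/8+3\epsilon_0+18/256<1$. By Step 1, $\partial_sH=-1$ for $s\le l^*-1/2$, and $\partial_sH=1$ for $s\ge l^*+1$. Hence $|s-k^*w|<1$.

*Step 4: the block of the gate has a large gradient.* At most $m/4$ columns have $r_i>2\epsilon_0$. If $K\ge2$, then by (c) at most $m/4$ columns have $E_i>w^2/(32m)$. By Step 1, there is a column $i$ outside these exceptional sets with $\zeta_{k^*,i}<1$.

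We claim that $\Lambda_{k^*,i}\ge1/(4m)$. If $K=1$, every component serves every block, and the claim is clear. Let $K\ge2$. Column $i$ contains a $j'$ with $|s-u_{j'}|_D\le w/2$. Any $j$ in this column that does not serve $k^*$ has $|s-u_j|_D>2w$. By (14) and (19),

$$g_{j'}-g_j\ge\frac{w^2}5-\frac{w^2}{32}-\frac1{32}\ge\frac{w^2}8.$$

Such components have total weight at most $8E_i/w^2\le1/(4m)$, and the claim follows.

Now (18) gives $r_{k^*,i}\le-\beta/4$ if $-3\le\zeta_{k^*,i}<1$, and $r_{k^*,i}\le-1$ if $\zeta_{k^*,i}<-3$. Both contradict $r_i\le2\epsilon_0=\beta/5$. $\square$

Let $Z$ be a set of at most $Bm/4$ coordinates of $z$, and let $k(Z)$ be the first block with at most $m/4$ coordinates in $Z$. We call the coordinates in $Z$ and the $v_l$ with $l<k(Z)w$ *revealed*. The revealed set grows with $Z$ and never contains $v_N$.

**Lemma 4.** *Consider a point at which every unrevealed coordinate of $\xi$ is smaller than $1/(2\sqrt m)$ in absolute value. If $Z$ contains $z_{k,i(j)}$ for all $k\in\mathcal K_j(s)$, then near this point $g_j$ is unchanged when the unrevealed coordinates are replaced by zero.*

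*Proof.* Near the point, every factor $\psi(v_l)$, $\psi(v_l-1/2)$, $\vartheta(v_l)$, $\psi(\zeta_{k,i})$, or $\vartheta(\zeta_{k,i})$ that belongs to an unrevealed coordinate is zero. It follows that $a_{k(Z)}\le1/2$, so $b_l=0$ for all $l\ge k(Z)w$. Finally, $d_j$ involves only revealed coordinates. $\square$

## 3. A Lower Bound for Symmetric Smoothing Functions

In this section, the coordinates $\xi$ are hidden in a space of high dimension. The random embedding and the radial map follow [17, 18].

Let $\eta=\epsilon_0/10$, $R=5R_0/\eta$, and $\Pi(u)=Ru/\sqrt{R^2+\|u\|^2}$ for $u\in R^{n_1}$. For an $n_1\times n_0$ matrix $U$, define

$$f_j(s,y,u)=g_j\big(s,y,U^\top\Pi(u)\big)+\eta\sqrt{R^2+\|u\|^2}.\tag{20}$$

We call $U$ *good* if its singular values lie in $[1/2,2]$.

**Lemma 5.** *Let $U$ be good. There are absolute constants $L_1,C_1\ge1$ for which the following statements hold.*

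*(i) $\|\nabla^2f_j\|\le L_1$ and $\|\nabla f_j\|\le C(R+Y)$. The function $\max_jf_j$ has bounded level sets, and its gap at $x^0=(0,y^0,0)$ is at most $C_1N$.*

*(ii) If $\lambda$ is a probability vector with $\|\sum_j\lambda_j\nabla f_j\|\le\eta/2$ at $(s,y,u)$, then $\|\sum_j\lambda_j\nabla g_j\|\le\epsilon_0$ at $(s,y,U^\top\Pi(u))$.*

*Proof.* (i) We have $\|\Pi\|\le R$, $\|\Pi'\|\le1$, and $\|\Pi''\|\le C/R$. By Lemma 2(ii), $\|\nabla_\xi g_j\|\le3R$ at $\xi=U^\top\Pi(u)$. The chain rule and Lemma 2 give the derivative bounds. The last term of (20) is coercive in $u$ and minimal at $u=0$, so Lemma 2(iii) and (iv) give the rest.

(ii) Put $e=\sum_j\lambda_j\nabla_\xi g_j$ and $a=R/\sqrt{R^2+\|u\|^2}$. The symmetric matrix $\Pi'(u)$ has eigenvalues $a$ and $a^3$, and $\Pi'(u)u=a^2\Pi(u)$. Also,

$$\sum_j\lambda_j\nabla_uf_j=\Pi'(u)Ue+\eta\,\Pi(u)/R.$$

If $\|u\|\ge R$, the inner product of this vector with $u/\|u\|$ is at least $\eta/\sqrt2-R_0/R>\eta/2$, which is impossible. So $\|u\|<R$, and then $\|e\|/6\le\|\Pi'(u)Ue\|\le3\eta/2$. Thus $\|e\|\le9\eta$. The $(s,y)$-part of the gradient has norm at most $\eta/2$, and the conclusion holds. $\square$

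**Lemma 6.** *Let $U$ have independent Gaussian entries with mean $0$ and variance $1/n_1$, where $n_1\ge Cn_0^2mR^2(M+1)$. Suppose that a method makes at most $M$ queries to (20), of which at most $Bm/252$ are derivative queries. Then, with probability at least $0.9$, $U$ is good and the output has $|v_N|<1/2$.*

*Proof.* Consider a modified oracle that keeps a set $Z$, initially empty. It answers value queries truthfully. On a derivative query for $f_j$ at $(s,y,u)$, it first adds the coordinates $z_{k,i(j)}$, $k\in\mathcal K_j(s)$, to $Z$. It then answers as if all unrevealed columns of $U$ were zero. At all times, $|Z|\le63Bm/252=Bm/4$.

Fix a column $\mathbf a$ of $U$, and condition on the other columns and on the random choices of the method. Consider the points $u$ queried up to and including the query that reveals $\mathbf a$. Include the output if $\mathbf a$ is never revealed, and take no points if it is revealed from the start. A value of (20) depends on $\mathbf a$ only through $\langle\mathbf a,u\rangle$. So each of these points is determined by the inner products of $\mathbf a$ with the earlier ones.

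Orthonormalize the points in order. Given the earlier inner products, the inner product of $\mathbf a$ with each new orthonormal vector is a centered Gaussian of variance $1/n_1$. Hence the projection of $\mathbf a$ onto the span of the points has expected squared norm at most $(M+1)/n_1$. By Markov's inequality, $|\langle\mathbf a,\Pi(u)\rangle|<1/(2\sqrt m)$ at all these points, except with probability at most $4mR^2(M+1)/n_1$.

We also have $E\|U^\top U-I\|_F^2=n_0(n_0+1)/n_1$. So, with probability at least $0.9$, $U$ is good and the preceding bound holds for all $n_0$ columns. On this event, Lemma 4 shows by induction that the modified oracle gives the true answers. Since $v_N$ is never revealed, the conclusion follows. $\square$

**Theorem 1.** *Let $T\ge C$, $t>0$, and $q^{2/3}\le\mu\le q$. Let $\mathcal H$ be the set of symmetric smoothings with error $t$ that satisfy*

$$\mu=q\qquad\text{or}\qquad W(1/\mu)\le\frac{\mu^3}{q^2}\cdot\frac{\epsilon^2}L.\tag{21}$$

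*Consider any method that makes at most $M$ queries, of which at most $C^{-1}(q+qT/\sqrt\mu)$ are derivative queries. There is a problem satisfying Assumptions 1 and 2 on which, with probability at least $0.9$, its output violates (5) for all $h\in\mathcal H$ simultaneously. The dimension is polynomial in $M,q,T$, and $G/\epsilon$ is polynomial in $q,T,\tau$ and independent of $M$. In particular,*

$$\mathcal N(h)\ge C^{-1}\Big(q+\frac{qT}{\sqrt\mu}\Big),\qquad h\in\mathcal H.$$

*Proof.* Put $\epsilon_1=\eta/4$, $c_1=\epsilon_1^2/L_1\le1/2$, and $N_0=c_1T/C_1$. We may assume $N_0\ge1$.

*Parameters.* Let

$$K=\max\{1,\lfloor q/(8\mu)\rfloor\},\qquad w=\big\lfloor\sqrt{q/K^3}\big\rfloor,\qquad m=K^2w^2,\qquad B=\lfloor N_0/w\rfloor.$$

Since $q/(16\mu)\le K\le q^{1/3}$, we have $w\ge1$, $mK\le q$, and

$$m/w\ge\sqrt{qK}/2\ge q/(8\sqrt\mu).$$

If $K\ge2$, then also $m\ge q/(4K)\ge2\mu$ and $w^2\ge q/(4K^3)\ge128\mu^3/q^2$.

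If $B\ge1$, then $Bm\ge N_0q/(16\sqrt\mu)$. If $B=0$, then $q\ge m\ge N_0q/(8\sqrt\mu)$. When $Bm<q$, we use instead $K=w=B=1$ and $m=q$. In all cases, (10) holds, $N\le N_0$, and

$$Bm\ge\max\{q,\ N_0q/(16\sqrt\mu)\}.$$

*The problem.* Take the $mK$ functions (20), and add $q-mK$ constant components equal to $\inf\max_jf_j-2q\tau$. For good $U$ this infimum may depend on $U$, so we replace it by the fixed lower bound $\max_jf_j(x^0)-C_1N$. The added components then carry no information. The method is given

$$\hat f_j(x)=\frac{\epsilon^2}{c_1L}\,f_j\Big(x^0+\frac{c_1L}{\epsilon_1\epsilon}\,x\Big).$$

This scaling multiplies gradients by $\epsilon/\epsilon_1$ and Hessians by $L/L_1$. By Lemma 5(i), Assumptions 1 and 2 hold for good $U$. By Lemma 6 and averaging, there is a good $U$ for which the output has $|v_N|<1/2$ with probability at least $0.9$.

*Failure of the test.* Suppose that such an output satisfies (5) for some $h\in\mathcal H$. In the units of (20), its weights $\lambda$ satisfy $\|\sum_j\lambda_j\nabla f_j\|\le\epsilon_1$. They maximize $\langle\lambda,f\rangle-\omega_1(\lambda)$, where $\omega_1=c_1L\omega/\epsilon^2$ varies by at most $\tau$.

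Comparing $\lambda$ with a vertex of $\Sigma$ gives $\max_jf_j-\langle\lambda,f\rangle\le\tau$. The constant components therefore have total weight at most $1/(2q)$. Delete them and normalize the other weights, which multiplies these by at most $2$. The normalized weights satisfy (b) of Lemma 3 and, by Lemma 5(ii), its gradient condition. Comparing $\lambda$ with its permutations gives (a).

To check (c), move the weight of each column to the largest component of that column. Under the premise of (c), all entries of the new vector are at most $2/m\le1/\mu$. By optimality of $\lambda$ and (21),

$$\sum_iE_i\le\frac{2c_1L}{\epsilon^2}\,W(1/\mu)\le\frac{\mu^3}{q^2}\le\frac{w^2}{128}.$$

Lemma 3 now gives $v_N>3/2$, a contradiction. $\square$

## 4. A Sampling Smoothing Method and Its Complexity

In this section, a method matching Theorem 1 is given. It uses function values to descend within the span $V$ of the gradients evaluated so far, and it enlarges $V$ by sampling. The weights are split at the level $1/\mu$. The part above this level changes slowly and is followed by sampling from its differences. The part below has small Euclidean norm and is covered by uniform sampling. Sampling from differences comes from [19], and nested reference points were used in [12, 20].

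Let $h$ be regular with error $t\le\Delta$, let $T\ge1$, and let $\mu\in[q^{2/3},q]$ satisfy

$$\mu=q^{2/3}\qquad\text{or}\qquad\kappa(1/\mu)\ge\frac{\mu^3}{q^2\ln q}\cdot\frac{\epsilon^2}L.\tag{22}$$

After rescaling $x$, $f$, and $\omega$, we may assume that $L=1$ and $\epsilon=250$. In this section, we put

$$D=\sqrt\mu,\qquad w=D^3/q,\qquad A=q/D=D^2/w,\qquad\Theta=2\Delta+1.$$

Then $1\le w\le D\le\sqrt q$ and $\Theta\le CT$.

Let $\tilde\Phi$ and $\tilde\lambda$ be defined by (7) with $\omega_0$ replaced by $\tilde\omega_0(s)=\omega_0(s)+(s\ln s)/\ln q$. Then $\Phi\le\tilde\Phi\le\Phi+1$. In both cases of (22), $s\tilde\omega_0''(s)\ge w^2/\ln q$ on $[1/\mu,1)$. Let $p(x)$ be the vector with entries $(\tilde\lambda_j(x)-1/\mu)_+$.

Put $\delta_\ell=2^{-\ell}D$, and let $J\ge1$ be the least integer with $\delta_J\le w^2/(D^2\ln q)$. The *cells of level $\ell$* are the intervals $[a\delta_\ell,(a+1)\delta_\ell)$, $a\in\mathbb Z$. Let $\rho(\delta)=\max\{\delta,\sqrt\delta\}$ and $\Gamma=16\ln(9q\Theta/\delta_J)$. For $1\le\ell\le J$, let

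$$\rho_\ell=\rho(\delta_{\ell-1}),\qquad\sigma_\ell=\min\Big\{2,\frac{8\rho_\ell\sqrt{\ln q}}w\Big\},\qquad B_\ell=\Big\lceil9\Gamma J^2\Big(D^2\sigma_\ell^2+\frac{q\rho_\ell^2}{D^2}\Big)\Big\rceil.\tag{23}$$

**Algorithm 1.** A sampling smoothing algorithm. Every evaluated gradient is added to the subspace $V$, and $P_V$ is the orthogonal projection onto $V$.

*Step 0:* set $x_0=\bar x=0$, $\theta_0=0$, and $k=1$. Evaluate all gradients at $x_0$.

*Step 1 (descent):* starting from $x=x_{k-1}$, apply Subroutine 1 to $\tilde\Phi+\|\cdot-\bar x\|^2$ with tolerance $\delta_J$. While the result has $\|x-\bar x\|>1$, set $\bar x=x$ and apply the subroutine again from $x$. Then set $x_k=x$ and $\theta_k=\tilde\Phi(0)-\tilde\Phi(x_k)-\|x_k-\bar x\|^2$.

*Step 2:* if $\theta_{k-1}$ and $\theta_k$ lie in the same cell of level $J$, go to Step 4. Otherwise, let $\ell$ be the least level at which their cells differ.

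*Step 3 (sampling):* if $\ell=0$, evaluate all gradients at $x_k$. Otherwise, let $i$ be the first index for which $\theta_i$ lies in the same cell of level $\ell-1$ as $\theta_k$. Draw $B_\ell$ independent indices from each of these distributions:

- the distribution proportional to $|p_j(x_k)-p_j(x_i)|$, omitted if these numbers are all zero;
- the distribution $\tilde\lambda(x_i)$;
- the uniform distribution.

Evaluate the gradients of the drawn components at $x_i$ and at $x_k$. In either case, replace $k$ by $k+1$ and go to Step 1.

*Step 4 (output):* evaluate all gradients at $x_k$. Starting from $x_k$, apply Subroutine 1 to $\Phi+\|\cdot-x_k\|^2$ with tolerance $1$, and output the result $x^*$.

**Subroutine 1:** coordinate search for a function $\Psi$ with tolerance $\delta$. Let $e_1,\dots,e_d$ be an orthonormal basis of $V$. If $d=0$, return $x$. Otherwise put $\mathcal L=3+qG^2/\nu$ and $a=\delta/(2\mathcal L\sqrt d)$. As long as some point $x\pm ae_i$ lowers $\Psi$ by at least $\mathcal La^2$, move to that point.

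*Remark 1.* Since $\omega_0''\ge\nu$, the functions passed to Subroutine 1 have $\mathcal L$-Lipschitz gradients. On termination, $|\langle\nabla\Psi(x),e_i\rangle|\le3\mathcal La/2$ for all $i$, so $\|P_V\nabla\Psi(x)\|\le\delta$. The subroutine uses only values, never increases $\Psi$, and makes at most $\Theta/(\mathcal La^2)$ moves. At the end of Step 1, $\|P_V\nabla\tilde\Phi(x_k)\|\le3$.

**Lemma 7.** *For all $x$ and $x'$,*

$$\tilde\Phi(x')\ge\tilde\Phi(x)+\langle\nabla\tilde\Phi(x),x'-x\rangle-\frac12\|x'-x\|^2+\frac{w^2}{4\ln q}\|p(x')-p(x)\|_1^2.\tag{24}$$

*Proof.* Write $\lambda=\tilde\lambda(x)$ and $\lambda'=\tilde\lambda(x')$. The entropy term makes all their entries positive. Let $I_j$ be the interval between $\lambda_j$ and $\lambda_j'$. The optimality condition for $\lambda'$ and Taylor's formula give

$$\tilde\Phi(x')-\tilde\Phi(x)-\langle\lambda,f(x')-f(x)\rangle=\sum_j\int_{I_j}|\lambda_j-s|\,\tilde\omega_0''(s)\,ds.$$

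The interval $I_j\cap[1/\mu,1)$ has length $|p_j(x')-p_j(x)|$, and on it $\tilde\omega_0''\ge w^2/((\lambda_j+\lambda_j')\ln q)$. By the Cauchy–Schwarz inequality, the right side is therefore at least

$$\frac{w^2}{2\ln q}\sum_j\frac{(p_j(x')-p_j(x))^2}{\lambda_j+\lambda_j'}\ge\frac{w^2}{4\ln q}\|p(x')-p(x)\|_1^2.$$

The bound $\|\nabla^2f_j\|\le1$ completes the proof. $\square$

**Lemma 8.** *The sequence $\theta_k$ is nondecreasing and lies in $[0,\Theta]$. If $i<k$, $\theta_k-\theta_i\le\delta$, and $\delta\ge\delta_J$, then*

$$\|x_k-x_i\|\le3\rho(\delta),\qquad\|p(x_k)-p(x_i)\|_1\le\frac{8\rho(\delta)\sqrt{\ln q}}w.$$

*Proof.* Subroutine 1 does not decrease the quantity $\tilde\Phi(0)-\tilde\Phi(x)-\|x-\bar x\|^2$, which is at most $\Delta+t+1\le\Theta$. Moving $\bar x$ by a distance $b>1$ increases this quantity by $b^2>b$. This proves the first statement.

Let $X=w^2\|p(x_k)-p(x_i)\|_1^2/(4\ln q)$. We use (24) with $x=x_k$ and $x'=x_i$, noting that $x_i-x_k\in V$.

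If $\bar x$ did not move between the two iterates, then $\|x_k-x_i\|\le2$, and

$$\delta\ge\theta_k-\theta_i\ge-2\delta_J+\tfrac12\|x_k-x_i\|^2+X.$$

Hence $\|x_k-x_i\|^2\le6\delta$ and $X\le3\delta$.

If $\bar x$ moved, then $\delta\ge1$ and its total movement is at most $\delta$. Hence $\|x_k-x_i\|\le\delta+2\le3\delta$. Since $\tilde\Phi(x_i)-\tilde\Phi(x_k)\le\delta+1$, Remark 1 and (24) give

$$X\le\delta+1+9\delta+\tfrac92\delta^2\le16\delta^2.$$

The stated bounds hold in both cases. $\square$

The next lemma is a form of the row sampling bound in [21].

**Lemma 9.** *Let $e_1,\dots,e_q$ be vectors of norm at most $a$, and draw $b$ independent indices from $\pi\in\Sigma$. With probability at least $1-qe^{-\Gamma/16}$, every unit vector $u$ orthogonal to the drawn vectors satisfies*

$$\sum_j\pi_j\langle e_j,u\rangle^2\le\Gamma a^2/b.$$

*Proof.* Put $\varsigma=\Gamma a^2/b$ and $Q=\sum_j\pi_je_je_j^\top$. We may assume that $\varsigma<a^2$ and work in the span of the $e_j$, whose dimension is at most $q$. For a random index $j$, the matrix

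$$(Q+\varsigma I)^{-1/2}(e_je_j^\top+\varsigma I)(Q+\varsigma I)^{-1/2}$$

has mean $I$ and norm at most $2b/\Gamma$. By Lemma 1, with the stated probability, the sample mean $\hat Q$ of the matrices $e_je_j^\top$ satisfies $\hat Q+\varsigma I\succeq(Q+\varsigma I)/2$. If $\hat Qu=0$, this gives $u^\top Qu\le\varsigma\|u\|^2$. $\square$

**Lemma 10.** *With probability at least $2/3$, Algorithm 1 enters Step 4 with $\|\nabla\tilde\Phi(x_k)\|\le36$.*

*Proof.* Consider an execution of Step 3 with $\ell\ge1$. Let $i_0$ be the first index in the current cell of level $0$. All gradients at $x_{i_0}$ lie in $V$. Conditionally on the past, apply Lemma 9 to the first distribution with $e_j=\nabla f_j(x_k)-\nabla f_j(x_{i_0})$, and to the other two with $e_j=\nabla f_j(x_k)-\nabla f_j(x_i)$. By Lemma 8, these vectors have norms at most $3D$ and $3\rho_\ell$, respectively. The drawn vectors lie in $V$. Step 3 is executed at most $\Theta/\delta_J$ times, so all these applications succeed with probability at least $2/3$. Assume that they do.

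On entering Step 4, let $k_\ell$ be the first index whose $\theta$-value lies in the same cell of level $\ell$ as $\theta_k$, and put $k_{J+1}=k$. Then $k_0\le\dots\le k_J<k$. If $1\le\ell\le J$ and $k_\ell>k_{\ell-1}$, then iteration $k_\ell$ executed Step 3 with level $\ell$ and $i=k_{\ell-1}$.

Fix a unit vector $u\perp V$. Put

$$g^\ell=\big(\langle\nabla f_j(x_{k_\ell}),u\rangle\big)_j,\qquad p^\ell=p(x_{k_\ell}),\qquad\bar p=\tilde\lambda(x_k)-p(x_k).$$

We have $g^0=0$ and $\|g^\ell\|_\infty\le3D$. The entries of $\bar p$ lie in $[0,1/\mu]$ and sum to at most $1$, so $\|\bar p\|\le1/D$. By telescoping,

$$\langle\nabla\tilde\Phi(x_k),u\rangle=\sum_{\ell=1}^{J+1}\Big(\langle p^\ell-p^{\ell-1},g^\ell\rangle+\langle p^{\ell-1},g^\ell-g^{\ell-1}\rangle+\langle\bar p,g^\ell-g^{\ell-1}\rangle\Big).\tag{25}$$

Let $\ell\le J$. If $k_\ell=k_{\ell-1}$, the three terms vanish. Otherwise, use Lemma 8, the three sampling bounds, the Cauchy–Schwarz inequality, and $0\le p^{\ell-1}\le\tilde\lambda(x_{k_{\ell-1}})$. The absolute values of the three terms are at most

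$$3D\sigma_\ell\sqrt{\Gamma/B_\ell},\qquad3\rho_\ell\sqrt{\Gamma/B_\ell},\qquad\frac{3\rho_\ell\sqrt q}D\sqrt{\Gamma/B_\ell}.$$

By (23) and $q\ge D^2$, each of these is at most $1/J$.

For $\ell=J+1$, Lemma 8 with $\delta=\delta_J$ gives $\|p^{J+1}-p^J\|_1\le8/D$ and $\|g^{J+1}-g^J\|_\infty\le3$. This summand is therefore at most $24+3+3$ in absolute value. So (25) is at most $33$ in absolute value, and Remark 1 gives the conclusion. $\square$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $T\ge1$, $h$ is regular with error $t\le\Delta$, and $\mu\in[q^{2/3},q]$ satisfies (22). Then the output of Algorithm 1 satisfies (5) with probability at least $2/3$. The algorithm evaluates at most*

$$2q+C\,\frac{qT}{\sqrt\mu}\,\ln^5(qT)$$

*component gradients and no Hessians. Its number of value queries is bounded by a polynomial in $q$, $T$, $G/\epsilon$, and $\epsilon^2/(L\nu)$, independently of $n$.*

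*Proof.* Assume the conclusion of Lemma 10, and put $b=\|x^*-x_k\|$. By Remark 1 and (24),

$$\Phi(x^*)+b^2\le\Phi(x_k)\le\tilde\Phi(x_k)\le\Phi(x^*)+1+36b+\tfrac12b^2.$$

Hence $b\le73$. By Remark 1, $\|P_V\nabla\Phi(x^*)\|\le1+2b$. All gradients at $x_k$ lie in $V$, so the part of $\nabla\Phi(x^*)$ orthogonal to $V$ has norm at most $b$. Thus $\|\nabla\Phi(x^*)\|\le220<\epsilon$.

Step 3 is executed with level $\ell$ at most $\Theta/\delta_\ell$ times. The number of gradients is therefore at most

$$2q+\frac{q\Theta}D+6\Theta\sum_{\ell=1}^J\frac{B_\ell}{\delta_\ell}.$$

We have $\rho_\ell^2/\delta_{\ell-1}=\max\{1,\delta_{\ell-1}\}\le D$. Considering the cases $\delta_{\ell-1}\ge w$ and $\delta_{\ell-1}<w$ separately gives $\sigma_\ell^2/\delta_{\ell-1}\le64(\ln q)/w$. Also, $1/\delta_\ell\le1/\delta_J\le2A\ln q$. Hence

$$B_\ell/\delta_\ell\le C\,\Gamma J^2A\ln q.$$

Since $J\le C\ln q$ and $\Gamma\le C\ln(qT)$, the gradient count follows.

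Finally, $\dim V$ is at most this count, and Subroutine 1 is called at most $\Theta+\Theta/\delta_J+2$ times. Remark 1 then bounds the number of value queries. $\square$

## 5. Comparison of Smoothing Functions

In this section, the two bounds are combined. For a regular smoothing $h$, let $\mu_h$ be the largest $\mu\in[q^{2/3},q]$ such that

$$\frac{\mu^3}{q^2}\le\max\Big\{1,\ \frac L{\epsilon^2}\,\kappa\Big(\frac1\mu\Big)\Big\}.\tag{26}$$

Both sides are continuous, so equality holds at $\mu_h$ unless $\mu_h=q$.

**Theorem 3.** *Let $q\ge3$, $T\ge C$, and $0<t\le\Delta$.*

*(i) Every symmetric smoothing $h$ with error $t$ satisfies $\mathcal N(h)\ge C^{-1}(q+A_0T)$.*

*(ii) For function (4) with $2\le r\le1+\ln q$ and $\gamma=1/(r-1)$, and for function (2) with $\gamma=0$,*

$$C^{-1}(q+A_\gamma T)\le\mathcal N(h)\le2q+CA_\gamma T\ln^5(qT).$$

*For $r=1+\ln q$, we have $A_\gamma\le2A_0$.*

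*(iii) Every regular smoothing $h$ with error $t$ satisfies*

$$C^{-1}\Big(q+\frac{qT}{\sqrt{\mu_h}\,(\ln q)^{1/6}}\Big)\le\mathcal N(h)\le2q+C\,\frac{qT}{\sqrt{\mu_h}}\ln^5(qT).$$

*Proof.* For (i) and (ii), take

$$\mu=\operatorname{median}\{q^{2/3},\ (q^2\tau)^{1/(3+\gamma)},\ q\},$$

with $\gamma=0$ in (i). Then $q/\sqrt\mu=A_\gamma$.

In all these cases, $W(a)\le ta^\gamma$, by Definition 1 and (9). If $\mu<q$, then $\mu^{3+\gamma}\ge q^2\tau$. So (21) holds, and Theorem 1 gives the lower bounds.

In (ii), (9) gives $\kappa(s)\ge ts^\gamma/\ln q$. If $\mu>q^{2/3}$, then $\mu^{3+\gamma}\le q^2\tau$. So (22) holds, and Theorem 2 gives the upper bound.

We have $A_\gamma=A_0$ unless $1<\tau<q^2$. In that range, $A_\gamma/A_0\le(q^2\tau)^{\gamma/18}\le q^{2\gamma/9}$, which is less than $2$ for $\gamma=1/\ln q$.

For (iii), the upper bound is Theorem 2 with $\mu=\mu_h$. For the lower bound, convexity gives $\omega_0(s)\le s\omega_0'(s)\le\omega_0(2s)-\omega_0(s)$ for small $s$. So $s\omega_0'(s)\to0$ as $s\to0$, and

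$$s\omega_0'(s)-\omega_0(s)=\int_0^s\kappa(u)\,du\le s\kappa(s).$$

For $1/q\le a<1$, convexity then gives

$$W(a)\le\frac{\omega_0(a)}a-q\,\omega_0\Big(\frac1q\Big)=\int_{1/q}^a\frac{s\omega_0'(s)-\omega_0(s)}{s^2}\,ds\le\kappa(a)\ln q.$$

Take $\mu=\min\{q,\mu_h(\ln q)^{1/3}\}$. If $\mu<q$, then equality holds in (26) at $\mu_h$, and

$$W(1/\mu)\le\kappa(1/\mu_h)\ln q\le\frac{\mu^3\epsilon^2}{q^2L}.$$

So (21) holds, and Theorem 1 applies. $\square$

The algorithm in [5] does not minimize over $\alpha$ exactly. This makes no difference to the complexity.

**Corollary 1.** *Under the conditions of Theorem 3, suppose that $\epsilon\le c/2$. The bounds in Theorem 3(ii) with $\gamma=1$ also hold for finding a pair $(x,\alpha)$ with $\|\nabla F_t^c(x,\alpha)\|\le\epsilon$.*

*Proof.* If $\|\nabla\Phi_{t,2}(x)\|\le\epsilon$, the minimizing $\alpha$ gives such a pair, and it is computed from $f(x)$. This proves the upper bound.

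Conversely, take such a pair, and put $z_j=(1+(f_j(x)-c\alpha)/t)_+$ and $Z=\sum_jz_j$. The derivative in $\alpha$ gives $|1-Z|\le1/2$. The numbers $z_j/Z$ are the weights of $\Phi_{tZ,2}$ at $x$, so $\|\nabla\Phi_{tZ,2}(x)\|\le2\epsilon$. For all $Z\in[1/2,3/2]$, these smoothings have error $t$ and satisfy $W(a)\le ta$. Theorem 1 with tolerance $2\epsilon$ covers them simultaneously. Replacing $\epsilon$ by $2\epsilon$ changes $A_1T$ only by a constant factor. $\square$

Table 1 lists the resulting factors. Below the stated range of $\tau$ the factor is $q^{2/3}$, and above it the factor is $q^{1/2}$.

**Table 1:** The factor $A$ in the complexity $q+AT$, up to logarithms, for $t\le\Delta$.

| Smoothing function | $A$ | Range of $\tau$ | $A$ at $\tau=q$ |
|---|---|---|---|
| Function (3), $r=2$ | $q^{3/4}\tau^{-1/8}$ | $[q^{2/3},q^2]$ | $q^{5/8}$ |
| Function (4), $r=3$ | $q^{5/7}\tau^{-1/7}$ | $[q^{1/3},q^{3/2}]$ | $q^{4/7}$ |
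| Function (4), $r=1+\ln q$, and function (2) | $q^{2/3}\tau^{-1/6}$ | $[1,q]$ | $q^{1/2}$ |
| Lower bound for every symmetric smoothing | $q^{2/3}\tau^{-1/6}$ | $[1,q]$ | $q^{1/2}$ |

The ratio $A_1/A_0$ is largest at $\tau=q$, where it equals $q^{1/8}$. For example, let $L=\Delta=1$, $t=\epsilon$, and $\epsilon^{-1}\le q\le\epsilon^{-3/2}$. Up to logarithms, function (3) then has complexity $q^{3/4}\epsilon^{-15/8}$, while the optimal complexity is $q^{2/3}\epsilon^{-11/6}$.

*Remark 2.* The gap has a simple explanation. When the weights of (3) are spread evenly over about $\mu$ components, these components lie within about $t/\mu$ of the maximum. Small steps can then replace the whole active set. With $r=1+\ln q$, the corresponding width stays of order $t$.

## 6. Conclusion

We have determined, up to logarithmic factors, how many component gradients are needed to make the gradient of a regularly smoothed maximum small. The setting is that of nonconvex problems in high dimension, with free function values and $t\le\Delta$. Among convex symmetric smoothings with the same error, the function of Zhou and Yang can be improved by a factor of at most about $q^{1/8}$. Raising its exponent from $2$ to $1+\ln q$ achieves the best possible improvement and keeps all active components within $t$ of the maximum.

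The lower bounds concern the stopping test (5). They do not cover nonsymmetric smoothings, problems of small fixed dimension, or problems with a prescribed bound on third derivatives. Algorithm 1 uses many function values, and its purpose is to show that the lower bounds are sharp.
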